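# Long Tails Are Universal up to Logarithms: Optimal Cross-Entropy Scaling Under Real–Synthetic Data Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Theories of training on real and synthetic data often assume that knowledge is a long tail of independent facts, each learned when first seen. We prove that, as a description of optimal cross-entropy curves, this assumption loses almost no generality. Our setting has a fixed number $K\ge2$ of sources, up to $N$ independent source-labeled examples from each, and unlimited computation. Given any learner and any nonincreasing bounds on its excess losses, we use data generated by the learner itself to make it obey an explicit long-tail law. This law is at least as good as the original bounds and is the strongest guarantee they imply, up to polylogarithmic factors in sample size and loss and an additive error of $N^{-\omega(1)}$ times the initial bound. To the same accuracy, the Bayes and minimax mixing laws of every statistical model with finite losses are therefore long-tail laws. In this last statement the factor in the loss has order $(\log N/\log\log N)^{K-1}$, which is optimal. We also characterize the continuous scaling exponents of optimal learners, derive three-phase scaling from power-law bounds on three single-source curves, and show that the Bayes losses of a Gaussian sequence model with two sources are exactly a long-tail law.

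## 1 Introduction

Language models are trained on mixtures of real and synthetic data. Planning such a run requires a *mixing law*, which gives the loss on each source as a function of the amount of data taken from every source. Much of the theory of these laws rests on variants of one picture [2–5]. Knowledge is a list of independent facts, a fact is learned when it is seen, and the loss is the mass of the facts not yet seen. Wang et al. [1] give the facts Zipf frequencies and remove the rare ones from the synthetic source. They obtain a phase of rapid learning, a plateau, and a phase in which the tail is learned from real data.

This picture appears to omit much of learning. Facts depend on each other, models infer things they were never shown, and two sources can jointly reveal what neither reveals alone. Conclusions drawn from it might therefore be artifacts of memorization. This raises two questions. **(Q1)** Which mixing laws can a learner have if it uses its data optimally, and which of them does the long-tail picture miss? **(Q2)** Given only the mixing law of an arbitrary learner, what can be concluded about how much of its data is needed?

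We study both questions for cross-entropy loss, a fixed number of sources, independent examples of known origin, and unlimited computation. In this setting they have a common answer.

For **(Q2)**, we associate a *long-tail envelope* with any nonincreasing bounds on a learner's losses (Theorem 1). The learner can be modified to attain the envelope, by simulating data it does not have and conditioning the simulation on data it does have. Up to polylogarithmic factors and a negligible additive term, the envelope is no worse than the original bounds, and nothing better follows from them. We assume nothing about the architecture, the training algorithm, or the relation between the sources.

For **(Q1)**, an optimal learner cannot be improved, so it must already agree with its envelope. Thus every finite Bayes or minimax mixing law is a long-tail law to the same accuracy (Corollary 1), and the order of the loss factor is sharp (Theorem 2). Continuous scaling exponents of optimal learners obey exactly two constraints (Theorem 3). More data never hurts, and one source can improve the exponent on another only while it supplies at least as much new information.

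Finally, we work out three cases. We obtain the breakpoints of [1] for any optimal learner whose single-source curves satisfy suitable power-law bounds. We show that the Bayes losses of a two-source Gaussian sequence model are exactly a long-tail law. We also exhibit a plausible mixing law that no optimal learner can follow.

## 2 Preliminary

**Notations.** There are $K\ge2$ sources. We think of source 1 as real and the others as synthetic. A separate test distribution can be listed as a further source. A *world* $\theta$ specifies distributions $P_1,\dots,P_K$ on standard Borel spaces, such as sets of token strings. An *environment* is a probability distribution over worlds, possibly a point mass.

Given the world, all examples are independent. A generator may thus be related to the real distribution in any way, but it is not fitted to the particular examples in the training set.

For $\mathbf n=(n_1,\dots,n_K)$, the training set $S_{\mathbf n}$ consists of $K$ lists, with $n_l$ examples from $P_l$ in list $l$. We write $\mathcal N=\{0,\dots,N\}^K$ and let $\mathbf e_l$ be the $l$-th unit vector. Vector inequalities and monotonicity are coordinatewise. Logarithms are natural unless a base is shown.

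**Mixing Laws.** A *learner* $Q$ maps each training set $S$ to predictive distributions $Q_1(\cdot\mid S),\dots,Q_K(\cdot\mid S)$. Its excess cross-entropy on source $j$ is
$$\mathcal L^Q_j(\mathbf n)=\mathbb E\,\mathrm{KL}\big(P_j\,\|\,Q_j(\cdot\mid S_{\mathbf n})\big),$$
averaged over the world and the training set. The *optimal losses* of a collection $\mathcal E$ of environments are
$$L^*_j(\mathbf n)=\inf_Q\sup_{\mathcal E}\mathcal L^Q_j(\mathbf n).$$
They are nonincreasing, since a learner may ignore data. If $\mathcal E$ consists of point masses, they are minimax risks. If $\mathcal E$ is a single environment, the posterior predictive is optimal and $L^*_j(\mathbf n)=I(\theta;Z_j\mid S_{\mathbf n})$, where $Z_j$ is a fresh example from source $j$.

**Long-Tail Laws.** Take finitely many facts $i$, with weights $W_i\ge0$ and frequencies $p_{i1},\dots,p_{iK}\in[0,1]$. Their *long-tail law* is
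$$M_j(\mathbf n)=\sum_i W_i\,p_{ij}\prod_{l=1}^K(1-p_{il})^{n_l},\qquad j=1,\dots,K. \tag{1}$$
The frequencies need not follow Zipf's law or sum to one.

These are the optimal losses of a *memorization environment*. The facts are independent finite random variables with entropies $W_i$. An example from source $j$ displays the index and value of each fact $i$ independently with probability $p_{ij}$. The new information in an example is then the total entropy of the displayed facts not seen before, and its expectation is (1).

With two sources and a real fraction $\pi$, averaging the product in (1) over the origins of $|S|$ examples gives $(1-\pi p_{i1}-(1-\pi)p_{i2})^{|S|}$. This is the expression analyzed in [1].

**Problem Definition.** We ask how closely the optimal losses of an arbitrary $\mathcal E$ can be matched by (1). The same facts must explain all $K$ losses, and each fact must have the same frequency in training and in testing. We also ask for the best guarantee that can be extracted from a learner whose losses are known only through upper bounds.

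## 3 Theoretical Analysis

We first show how a learner can stand in for data it lacks. We then show that this one operation accounts for everything a mixing law implies. Proofs are in Appendix A.

**Replacing Data by Simulation.** Consider a sequence of additions to a training set.

> **Lemma 1 (Substitution).** Let $\mathbf n^0=\mathbf n$ and $\mathbf n^{i+1}=\mathbf n^i+\mathbf e_{l_i}$ for $0\le i<r$. Fix a source $j$ and an integer $s\ge1$. For every learner $Q$ there is a predictor for source $j$, trained on $S_{\mathbf n+(s-1)\mathbf e_j}$, whose loss in every environment is at most
> $$\mathcal L^Q_j(\mathbf n^r)+\frac1s\sum_{i<r}\mathcal L^Q_{l_i}(\mathbf n^i). \tag{2}$$

**Remark:** The predictor never receives the $r$ additional examples. It pays their total excess code length, spread over $s$ predictions on source $j$.

**The Long-Tail Envelope.** The following is our main result.

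> **Theorem 1 (Long-Tail Envelope).** Let $K,N\ge2$, let $\rho\ge\max\{4,\log_2N\}$ be an integer, and put
> $$A=4K(3+\log_\rho N)^{K-1},\qquad B=4K\rho^4,\qquad \varepsilon=e^{-\rho}.$$
> For any nonincreasing functions $L_1,\dots,L_K:\mathcal N\to[0,\infty)$, there are a long-tail law $M$ and a transformation $Q\mapsto Q'$ of learners with the following properties. Each inequality holds for all $j$ and all $\mathbf n\in\mathcal N$.
>
> **(a) The envelope is no worse than the bounds.** $M_j(B\mathbf n)\le A\big(L_j(\mathbf n)+\varepsilon L_j(\mathbf 0)\big)$.
>
> **(b) It is attainable.** In every environment in which $\mathcal L^Q_l\le L_l$ on $\mathcal N$ for all $l$, we have $\mathcal L^{Q'}_j(\mathbf n)\le M_j(\mathbf n)$.
>
> **(c) Nothing substantially better follows.** There is an environment in which some learner has losses at most $L_j(\mathbf n)+\varepsilon L_j(\mathbf 0)$, and every learner has losses at least $M_j(B\mathbf n)/(AB)$.

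**Remark #1:** For fixed $K$, the choice $\rho\asymp\log^2N$ gives $A\asymp(\log N/\log\log N)^{K-1}$, a polylogarithmic $B$, and $\varepsilon=N^{-\omega(1)}$. The envelope can be smaller than $L$ by a power of $N$, as Section 5.3 illustrates. We make no claim that $Q'$ is computationally efficient.

**Remark #2:** The transformation depends on $L$. There is also a single transformation, depending only on $K,N,\rho$, that satisfies (b) for every $L$ after adding $2\rho^2K\log K/(n_j+1)$ to the right side.

> **Corollary 1 (Universality).** Let $K,N,\rho,A,B,\varepsilon$ be as in Theorem 1. For every collection of environments with finite optimal losses there is a long-tail law $M$ such that, for all $j$ and $\mathbf n\in\mathcal N$,
> $$\frac{M_j(B\mathbf n)}{A}-\varepsilon L^*_j(\mathbf 0)\ \le\ L^*_j(\mathbf n)\ \le\ M_j(\mathbf n). \tag{3}$$

**Remark #1:** For losses that decay like powers, the comparison is purely multiplicative. Suppose $L_j^*(\lfloor\mathbf n/2\rfloor)\le\kappa L_j^*(\mathbf n)$ on $\mathcal N$, with $\kappa\ge1$. Applying (3) at $\lfloor\mathbf n/B\rfloor$ gives
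$$M_j(\mathbf n)\le A\big(\kappa^{\lceil\log_2B\rceil}+\varepsilon\kappa^{1+\log_2N}\big)L^*_j(\mathbf n).$$
For fixed $K,\kappa$ and $\rho\asymp\log^2N$, this means $L_j^*\le M_j\le(\log N)^{O(1)}L_j^*$.

**Remark #2:** Corollary 1 includes Gaussian process regression with arbitrary fixed input distributions. There $L_j^*=\frac12\mathbb E\log(1+u/\sigma^2)$, where $u$ is the posterior variance at the test input and $\sigma^2>0$ is the noise variance. For a bounded kernel and fixed noise, this is within constant factors of the prior-averaged excess test error of the corresponding kernel ridge regression. In particular, it applies to bounded neural tangent kernels.

**Sharpness.** The loss factor in (3) is necessary, even when only the real loss has to be matched.

> **Theorem 2 (Optimal Accuracy).** Let $K,N\ge2$ and let $B\ge4K\log_2N$ be an integer. There is an environment with finite optimal losses such that, if a long-tail law satisfies (3) for $j=1$ with some $A>0$ and $\varepsilon\le1/N$, then
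> $$A\ \ge\ \frac1{16K}\min\left\{N,\ \Big\lfloor\frac{\log N}{3\log B}\Big\rfloor^{K-1}\right\}.$$
> Moreover, let $K$ depend on $N$. Then (3) can be achieved in all environments with finite optimal losses, with $A,B=N^{o(1)}$ and $\varepsilon\le1/N$, if and only if $K=o(\log N)$.

**Remark:** For fixed $K$, the lower bound matches Corollary 1 up to a constant factor. In the hard environment, synthetic examples state facts and each real example combines many facts.

**All Possible Exponents.** Fix $K$ and continuous functions $\ell_1,\dots,\ell_K:[0,1]^K\to\mathbb R$. A sequence of mixing laws, one for each $N$, *has exponents* $\ell$ if
$$L_j(\mathbf n)=N^{-\ell_j(\mathbf x)+o(1)},\qquad x_l=\log_Nn_l,$$
uniformly over $\mathbf n\in\{1,\dots,N\}^K$. Put $v_j(\mathbf x)=x_j-\ell_j(\mathbf x)$. This is the exponent of $n_jL_j(\mathbf n)$, which measures the new information obtained by doubling source $j$.

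> **Theorem 3 (Classification of Exponents).** For fixed $K$ and continuous $\ell$, the following are equivalent.
>
> **(i)** The optimal losses of some sequence of collections of environments have exponents $\ell$.
>
> **(ii)** Each $\ell_j$ is nondecreasing. For $l\ne j$, it is constant on every closed segment in direction $l$ on which $v_l<v_j$.
>
> **(iii)** Some sequence of long-tail laws has exponents $\ell$.

**Remark:** Every continuous nondecreasing $\ell_1$ occurs. Indeed, (ii) holds when the other $\ell_l$ are sufficiently negative constants, which corresponds to very informative synthetic examples. So the real loss can have any number of plateaus. Theorem 3 constrains the real and synthetic losses jointly.

## 4 Method

We now construct the envelope and extract a valuation score.

**Scales.** Let $m$ be the least integer with $1+\rho+\dots+\rho^{m-1}>N$. Put $t_0=0$, $t_a=1+\dots+\rho^{a-1}$ for $0<a<m$, and $t_m=N$. Since $\rho^{m-2}\le N$,
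$$m\le2+\log_\rho N\le\rho. \tag{4}$$
For $\mathbf b\in\{0,\dots,m\}^K$, write $t_{\mathbf b}=(t_{b_1},\dots,t_{b_K})$. Source $l$ is *open* at $\mathbf b$ if $b_l<m$. For an open source, put
$$g_l(\mathbf b)=\rho^{b_l}L_l(t_{\mathbf b}).$$
This bounds the excess code length of the next block of source $l$, which has $t_{b_l+1}-t_{b_l}\le\rho^{b_l}$ examples.

**Plans.** Suppose $j$ is open at $\mathbf b$. A *plan* for $j$ is a grid path $\mathbf b=\mathbf b^0,\dots,\mathbf b^r$ with $r\ge0$, $\mathbf b^{i+1}=\mathbf b^i+\mathbf e_{l_i}$ and $l_i\ne j$. It prescribes which blocks to simulate before predicting source $j$. Its cost is
$$\sum_{i<r}g_{l_i}(\mathbf b^i)+g_j(\mathbf b^r).$$
Let $\phi_j(\mathbf b)$ be the least cost of a plan. The learner $Q'$ applies Lemma 1 along a cheapest plan (Algorithm 1 in Appendix B).

**Facts.** For $j$ open at $\mathbf b$, define
$$w_j(\mathbf b)=\min_{l\ne j\text{ open}}\big[\phi_j(\mathbf b)-\phi_j(\mathbf b+\mathbf e_l)\big],$$
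with $w_j(\mathbf b)=\phi_j(\mathbf b)$ if no other source is open. Put $\lambda=1/(4K\rho)$. The envelope has one fact for each such pair $(j,\mathbf b)$, with
$$W=\frac{2w_j(\mathbf b)}{\lambda},\qquad p_l=\begin{cases}\lambda\rho^{-b_j}&l=j,\\ \lambda\rho^{-b_l-1}&l\ne j\text{ open},\\ 0&\text{otherwise.}\end{cases} \tag{5}$$

**Data Valuation.** Suppose the losses of $Q$ are nonincreasing and a contributor offers $r$ examples from source $l$. Give the offer the score
$$V=r\,\mathcal L^Q_l(\mathbf n).$$
For $\eta>0$, apply Lemma 1 with $s=\lfloor V/\eta\rfloor+1$. It shows that, with unlimited computation, at most $V/\eta$ real examples can replace the whole offer at a cost of at most $\eta$ in real loss.

If the generator's probabilities are available, $V$ can be estimated from its log-likelihood ratio against the current model, without retraining. The score bounds value from above only, since a source may supply much information that is irrelevant to real data.

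## 5 Case Studies

### 5.1 Three Phases Without a Model of Knowledge

> **Proposition 1 (Three-Phase Scaling).** Let $K=2$ and $0<\alpha<1$, and let $n_*\ge1$ be an integer. Suppose the optimal losses satisfy, for constants $c,C>0$ and all $n\ge0$,
> $$c(1+n)^{-\alpha}\le L_1^*(n,0)\le C(1+n)^{-\alpha},$$
> $$L_1^*(0,n)\le C(1+\min\{n,n_*\})^{-\alpha},\qquad \sum_{i<n}L_2^*(0,i)\le C\min\{n,n_*\}^{1-\alpha}.$$
> Then, with constants depending only on $c,C,\alpha$,
> $$L_1^*(n_1,n_2)\asymp\big(1+n_1+\min\{n_2,n_*\}\big)^{-\alpha}.$$

For $|S|\ge1$ examples with real fraction $0<\pi\le1/2$, this gives three phases.

| Phase | Range | Order of the real loss |
|---|---|---|
| Rapid learning | $\lvert S\rvert\le n_*$ | $\lvert S\rvert^{-\alpha}$ |
| Plateau | $n_*\le\lvert S\rvert\le n_*/\pi$ | $n_*^{-\alpha}$ |
| Tail learning | $\lvert S\rvert\ge n_*/\pi$ | $(\pi\lvert S\rvert)^{-\alpha}$ |

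The breakpoints of [1], for Zipf exponent $\beta$ and cutoff $k$, correspond to $\alpha=1-1/\beta$ and $n_*\asymp k^\beta$. Proposition 1 assumes neither independent facts nor truncation, and its hypotheses involve no training on a mixture.

### 5.2 An Exact Representation for Gaussian Models

Let $\theta\sim\mathsf N(0,I_d)$, and let an example from source $j$ be $\Sigma_j^{1/2}\theta+\xi$, with $\Sigma_j\succeq0$ and standard Gaussian noise $\xi$. This is the Gaussian sequence version of regression with feature covariances $\Sigma_j$; see [6].

> **Proposition 2 (Two Gaussian Sources).** For $K=2$, all $d,N$ and all $\Sigma_1,\Sigma_2\succeq0$, the Bayes losses of this model equal a long-tail law on $\mathcal N$. For $K=3$ this can fail, already with $d=2$.

The matrices need not commute, so the facts need not correspond to common eigenvectors. The proof rests on a theorem of Heinävaara [14].

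### 5.3 A Mixing Law That Can Always Be Improved

Suppose that a learner has
$$\mathcal L^Q_j(\mathbf n)=(1+n_1+n_2)^{-\alpha_j}\quad\text{for all }\mathbf n,\qquad0<\alpha_1<\alpha_2<1.$$
Thus synthetic data substitutes fully for real data and is also easier to model. Apply Lemma 1 from $\mathbf 0$, with $r$ simulated synthetic examples and $n$ real ones. The resulting real loss is at most
$$r^{-\alpha_1}+\frac{r^{1-\alpha_2}}{(1-\alpha_2)(n+1)}.$$
Taking $r=\lceil n^{1/(1+\alpha_1-\alpha_2)}\rceil$ gives $O(n^{-\alpha_1/(1+\alpha_1-\alpha_2)})$. For $\alpha_1=0.3$ and $\alpha_2=0.7$, the exponent rises from $0.3$ to $0.5$ without any example from the synthetic source. Hence no optimal learner follows this law.

## 6 Related Work

**Long-Tail Models.** Hutter [2] analyzed the memorization model for one source, and Michaud et al. [3] proposed that neural scaling arises from discrete units of knowledge. Dohmatob et al. [4] studied tail truncation by synthetic data, and Wang et al. [1] derived the three-phase law that prompted this paper. Dai and Zheng [5] model mixtures through a shared head and disjoint tails. These works posit a structure and compute its losses. We start from arbitrary losses and construct the facts.

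**Mixing Laws.** Parametric mixing laws have been fitted empirically [9–11], and mixtures have been analyzed in specific statistical models [6–8]. In particular, Wu et al. [6] determine minimax rates for multi-source linear regression over ellipsoids. Such analyses compute rates within a model, which our results do not do. We determine which laws are possible across all models.

**Information and Data Valuation.** The relation between predictive risk and cumulative information is classical [12, 13]. Lemma 1 combines the chain rule, data processing, and the averaging of sequential predictions used by Yang and Barron [12]. Imputing data from a model's own predictions is the predictive resampling of Fong et al. [16]. Reducible loss is used for data selection by Mindermann et al. [17].

A long-tail law is the discrete gradient of an expected coverage function. Devanur et al. [18] study how well coverage functions approximate the values of submodular functions. Corollary 1 approximates all marginal losses, and it also covers minimax risks, which are not assumed to form a gradient.

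## 7 Conclusion

For cross-entropy, a fixed number of labeled sources and independent examples, long-tail laws describe all finite Bayes and minimax mixing laws, up to polylogarithmic factors and a negligible additive term. To the same accuracy, they describe the best guarantee that unlimited computation can extract from bounds on an arbitrary learner. This justifies the long-tail model as a tool for studying optimal scaling exponents. It also means that fitting such exponents is no evidence that a network stores separate facts. How much of the envelope an efficient learner can attain remains open.

## A Proofs of Theoretical Analysis

### A.1 Proof of Lemma 1

Given $S=S_{\mathbf n}$, define a *simulated law* for $(Y_1,\dots,Y_r,X_1,\dots,X_s)$. Draw $Y_{i+1}$ from $Q_{l_i}(\cdot\mid S,Y_{\le i})$ and append it to list $l_i$. Then draw $X_1,\dots,X_s$ independently from $Q_j(\cdot\mid S,Y_{\le r})$.

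Under the *true law*, these variables are independent given the world, with $Y_{i+1}\sim P_{l_i}$ and $X_i\sim P_j$. In that case $(S,Y_{\le i})$ is distributed as $S_{\mathbf n^i}$. By the chain rule, the expected divergence $\mathrm{KL}(\text{true}\,\|\,\text{simulated})$ is
$$D=\sum_{i<r}\mathcal L^Q_{l_i}(\mathbf n^i)+s\,\mathcal L^Q_j(\mathbf n^r).$$

Let $\Gamma(\cdot\mid S)$ be the simulated marginal law of $(X_1,\dots,X_s)$. Let $\Gamma_i(\cdot\mid S,X_{\le i})$ be its conditional law of $X_{i+1}$, for which a jointly measurable version exists on standard Borel spaces. Marginalization cannot increase divergence, so a second use of the chain rule gives
$$\sum_{i=0}^{s-1}\mathbb E\,\mathrm{KL}\big(P_j\,\|\,\Gamma_i(\cdot\mid S,X_{\le i})\big)=\mathbb E\,\mathrm{KL}\big(P_j^{\otimes s}\,\|\,\Gamma(\cdot\mid S)\big)\le D,$$
with expectations under the true law.

Use the $s-1$ additional training examples as $X_1,\dots,X_{s-1}$, and output $\frac1s\sum_{i<s}\Gamma_i(\cdot\mid S,X_{\le i})$. This predictor does not depend on the environment. By convexity of the divergence, its loss is at most $D/s$. ∎

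### A.2 Proof of Theorem 1

We use the construction of Section 4.

**Step 1: costs of plans.** The empty plan gives $0\le\phi_j\le g_j$. We claim that, for distinct sources $j,l$ open at $\mathbf b$,
$$0\le\phi_j(\mathbf b)-\phi_j(\mathbf b+\mathbf e_l)\le g_l(\mathbf b). \tag{6}$$
For the upper bound, prepend a step in direction $l$ to a cheapest plan from $\mathbf b+\mathbf e_l$.

For the lower bound, take a cheapest plan from $\mathbf b$ and replace each point by its coordinatewise maximum with $\mathbf b+\mathbf e_l$. This deletes the first step in direction $l$, if there is one. It raises coordinate $l$ at the earlier points and leaves the later points unchanged. For $k\ne l$, the function $g_k$ is nonincreasing in coordinate $l$. So we obtain a plan from $\mathbf b+\mathbf e_l$ of no greater cost, proving (6).

In particular the weights are nonnegative, and
$$w_j(\mathbf b)\le g_l(\mathbf b)\quad\text{for every open }l\ne j. \tag{7}$$

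**Step 2: sums over a slice.** If $j$ is open at $\mathbf a$, then
$$\phi_j(\mathbf a)\le\sum_{\mathbf b\ge\mathbf a,\ b_j=a_j}w_j(\mathbf b)\le(K-1)(m+1)^{K-2}\phi_j(\mathbf a). \tag{8}$$
Let $\mathbf z$ be the top of this slice, so that $w_j(\mathbf z)=\phi_j(\mathbf z)$. Walk from $\mathbf a$ to $\mathbf z$, always in a direction attaining the minimum in the definition of $w_j$. The weights of the visited points telescope to $\phi_j(\mathbf a)$. This proves the first inequality.

For the second, bound $w_j(\mathbf b)$ at each $\mathbf b\neq\mathbf z$ by the sum of the decrements of $\phi_j$ in all open directions other than $j$. Along an axis-parallel line in the slice, these decrements telescope to at most $\phi_j(\mathbf a)-\phi_j(\mathbf z)$. There are at most $(K-1)(m+1)^{K-2}$ lines. Adding $w_j(\mathbf z)$ proves (8).

**Step 3: proof of (b).** Fix $j$ and $\mathbf n$. Let $\bar a_l$ be the largest index below $m$ with $t_{\bar a_l}\le n_l$. Then $n_l<1+\dots+\rho^{\bar a_l}\le2\rho^{\bar a_l}$. Set
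$$a_j=\max\{\bar a_j-1,0\},\qquad a_l=\bar a_l\ \ (l\ne j),\qquad s=\rho^{a_j}. \tag{9}$$
Then $t_{\mathbf a}+(s-1)\mathbf e_j\le\mathbf n$, and $n_l<2\rho^{a_l+1}$ for all $l$.

Expand a cheapest plan from $\mathbf a$ into additions of single examples, starting at $t_{\mathbf a}$. A step from $\mathbf b$ in direction $l$ adds at most $\rho^{b_l}$ examples, each with loss at most $L_l(t_{\mathbf b})$. At the endpoint $\mathbf b^r$, the loss on source $j$ is at most $g_j(\mathbf b^r)/s$. Let $Q'_j$ be the predictor of Lemma 1 for this path, discarding unused data. Its loss is at most $\phi_j(\mathbf a)/s$.

Every fact $(j,\mathbf b)$ with $\mathbf b\ge\mathbf a$ has $\sum_ln_lp_l\le2K\rho\lambda=1/2$, and hence $\prod_l(1-p_l)^{n_l}\ge1/2$. If also $b_j=a_j$, it contributes at least $w_j(\mathbf b)/s$ to $M_j(\mathbf n)$. By (8), $M_j(\mathbf n)\ge\phi_j(\mathbf a)/s$. This proves (b).

**Step 4: proof of (a).** For a grid point $\mathbf c$, let $T_j(\mathbf c)$ be the sum of $Wp_j$ over all facts $(k,\mathbf b)$ with $\mathbf b\ge\mathbf c$. We show that
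$$T_j(\mathbf c)\le A\,L_j(t_{\mathbf c}). \tag{10}$$

The facts with $k=j$ lie in at most $m$ slices. By (8), $\phi_j\le g_j$ and monotonicity of $L_j$, each slice contributes at most $2(K-1)(m+1)^{K-2}L_j(t_{\mathbf c})$.

A fact with $k\ne j$ contributes only if $j$ is open at $\mathbf b$. By (7), it then contributes at most
$$2\rho^{-b_j-1}g_j(\mathbf b)\le\frac2\rho L_j(t_{\mathbf c}).$$
There are at most $(K-1)m(m+1)^{K-1}$ such facts. Since $m\le\rho$, the two kinds of facts together contribute at most $4K(m+1)^{K-1}L_j(t_{\mathbf c})$. Now (4) gives (10).

Given $\mathbf n\in\mathcal N$, let $c_l$ be the least index with $t_{c_l}\ge n_l$. By (10), the facts with $\mathbf b\ge\mathbf c$ contribute at most $AL_j(\mathbf n)$ to $M_j(B\mathbf n)$.

Every other fact has $b_l<c_l$ for some $l$. This source is open, and $n_l\ge t_{b_l}+1\ge\rho^{b_l-1}$. Hence $Bn_lp_l\ge B\lambda\rho^{-2}=\rho$. These facts contribute at most $e^{-\rho}T_j(\mathbf 0)\le\varepsilon AL_j(\mathbf 0)$ in total. This proves (a).

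**Step 5: proof of (c).** Replace each frequency $p$ by $\tilde p=1-(1-p)^B$ and each weight $W$ by $W/(AB)$. Since $p\le\tilde p\le Bp$, the resulting long-tail law satisfies
$$\frac{M_j(B\mathbf n)}{AB}\le\widetilde M_j(\mathbf n)\le\frac{M_j(B\mathbf n)}{A}\le L_j(\mathbf n)+\varepsilon L_j(\mathbf 0).$$
In its memorization environment, the posterior predictive has losses $\widetilde M$ and no learner does better. ∎

**The version in Remark #2.** The choices (9) do not depend on $L$, and there are at most $K^{Km}$ plans from $\mathbf a$. In the proof of Lemma 1, replace $\Gamma$ by its uniform average over all these plans. The divergence exceeds that of any one plan by at most $Km\log K$. Since $s\ge(n_j+1)/(2\rho)$ and $m\le\rho$, the additional loss is at most $2\rho^2K\log K/(n_j+1)$.

### A.3 Proof of Corollary 1

Let $M$ be the envelope of $L^*$. The left inequality is Theorem 1(a).

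For $\eta>0$, optimize separately for each $(j,\mathbf n)$ to obtain a learner whose losses are at most $L^*+\eta$ throughout $\mathcal E$. By Theorem 1(b) and optimality, $L^*$ is at most the envelope of $L^*+\eta$. The frequencies in (5) do not depend on the loss bounds, and the weights depend on them continuously. Letting $\eta\to0$ proves the right inequality. ∎

### A.4 Proof of Theorem 2

Measure losses in bits, which does not affect (3). Put $R=B^3$ and $h=\lfloor\log_RN\rfloor$. We may assume $h\ge1$. The coordinate sum takes at most $Kh$ values on $\{0,\dots,h-1\}^K$, so one of its level sets $\mathcal A$ has $|\mathcal A|\ge h^{K-1}/K$. Write $R^{\mathbf a}=(R^{a_1},\dots,R^{a_K})$.

**The environment.** For each $\mathbf b\in\mathcal A$, take a group of $2R^{b_1}$ independent uniform bits. Let $\theta$ be the vector of all the bits.

An example from source $l\ge2$ displays each whole group $\mathbf b$ independently with probability $R^{-b_l}/(2K)$. An example from source 1 is $(U,\langle U,\theta\rangle\bmod2)$, where $U$ is a uniform binary vector.

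Let $\Lambda$ be the span over $\mathbb F_2$ of the training vectors $U$ and the coordinate vectors of the displayed bits. A new parity is determined by the training set if its vector lies in $\Lambda$, and is uniform otherwise. Therefore $L^*_1(\mathbf n)=\mathbb P(U\notin\Lambda)\le1$.

**Large loss on the level set.** Let $\mathbf a\in\mathcal A$ and $\mathbf n=R^{\mathbf a}$. With probability at least $1/2$, group $\mathbf a$ is never displayed. It has more bits than there are training parities, so $\Lambda$ is then a proper subspace. Hence
$$L_1^*(R^{\mathbf a})\ge1/4. \tag{11}$$

**Small loss above it.** Let $\mathbf c=\mathbf a+\mathbf e_l$ and $\mathbf n'=\lfloor R^{\mathbf c}/B\rfloor\in\mathcal N$. A group with $b_k<c_k$ for some $k\ge2$ is missed with probability at most
$$e^{-B^2/(2K)}\le e^{-8K\log_2^2N}.$$
There are at most $N^K$ groups. So with probability at least $1-N^{-2}$, all these groups are displayed.

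Each remaining group has $b_k\ge c_k$ for all $k\ge2$. It therefore has $b_1=c_1-1-i$, where $i=\sum_{k\ge2}(b_k-c_k)\ge0$. If $c_1=0$, there are no such groups. Otherwise there are at most $K^i$ of them for each $i$, so their total number of bits is
$$d'\le\sum_{i\ge0}2K^iR^{c_1-1-i}\le4R^{c_1-1}.$$
There are $n_1'=B^2R^{c_1-1}$ training parities. By a union bound over nonzero linear functionals, their restrictions to these bits fail to span $\mathbb F_2^{d'}$ with probability at most $2^{d'-n_1'}\le2^{4-B^2}\le N^{-2}$.

Thus $L_1^*(\mathbf n')\le2N^{-2}\le1/N$. By (3),
$$M_1(R^{\mathbf a+\mathbf e_l})\le M_1(B\mathbf n')\le2A/N. \tag{12}$$

**Disjoint boxes.** For each fact $i$, take independent waiting times with $\mathbb P(\tau_l\ge n)=(1-p_{il})^n$. Give their joint law total mass $W_ip_{i1}$, and sum over the facts. This yields a positive measure $\nu$ with $M_1(\mathbf n)=\nu\{\boldsymbol\tau\ge\mathbf n\}$. By (3), its total mass is at most $2A$.

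Suppose $A\le N/(16K)$. By (3), (11) and (12), the box $\prod_l[R^{a_l},R^{a_l+1})$ has mass at least
$$M_1(R^{\mathbf a})-\sum_lM_1(R^{\mathbf a+\mathbf e_l})\ge\frac14-\frac{2KA}{N}\ge\frac18.$$
These boxes are disjoint for different $\mathbf a\in\mathcal A$. So $2A\ge|\mathcal A|/8$, which proves the lower bound.

**The number of sources.** If $K=o(\log N)$, choose $u\to\infty$ so slowly that $K\log(3+u)=o(\log N)$ and $N^{1/u}\ge\log_2N$. Corollary 1 with $\rho=\lceil N^{1/u}\rceil$ gives $A,B=N^{o(1)}$ and $\varepsilon\le1/N$.

Conversely, suppose $K\ge c\log N$ along a subsequence and $B=N^{o(1)}$. Apply the lower bound to $K'=\lceil c\log N\rceil$ sources and make the others uninformative. Increasing $B$ preserves (3), so we may assume $B\ge4K'\log_2N$. Eventually $h\ge2$, and then $A\ge\min\{N,2^{K'-1}\}/(16K')=N^{\Omega(1)}$. ∎

### A.5 Proof of Theorem 3

**(iii) implies (i).** Use the memorization environments.

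**(i) implies (ii).** Monotonicity is inherited from the optimal losses. Suppose that $\ell_j$ is nonconstant on a closed segment in direction $l\ne j$ on which $v_l<v_j$. By continuity we may move the segment slightly so that its $j$-th coordinate is below 1. After subdividing it, we find a piece from $\mathbf x$ to $\mathbf y\ge\mathbf x$ with
$$\ell_j(\mathbf y)>\ell_j(\mathbf x),\qquad \bar v:=\max_{[\mathbf x,\mathbf y]}v_l<v_j(\mathbf x).$$

Take a learner whose losses are at most twice the optimal ones throughout $\mathcal E$. Apply Lemma 1 along the straight path from $\mathbf n=\lfloor N^{\mathbf x}\rfloor$ to $\lfloor N^{\mathbf y}\rfloor$, with $s=n_j$. When the path has $i$ examples from source $l$, the loss on that source is at most $N^{\bar v+o(1)}/i$. The harmonic sum is $N^{o(1)}$, so
$$L_j^*(\mathbf n+(s-1)\mathbf e_j)\le N^{-\ell_j(\mathbf y)+o(1)}+N^{\bar v-x_j+o(1)}.$$
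Since $x_j<1$, the argument on the left lies in $\mathcal N$ for large $N$, and the left side is $N^{-\ell_j(\mathbf x)+o(1)}$. Both terms on the right are smaller by a power of $N$. This is a contradiction.

**(ii) implies (iii).** Take the uniform grid of mesh $1/\lceil\log N\rceil$ in $[0,1]^K$. For each nonempty $J\subseteq\{1,\dots,K\}$ and each grid point $\mathbf y$ with $y_l=1$ outside $J$, create a fact with
$$W=N^{\min_{l\in J}v_l(\mathbf y)},\qquad p_l=\frac{N^{-y_l}}{2K}\ \ (l\in J),\qquad p_l=0\ \ (l\notin J).$$
There are $N^{o(1)}$ facts, and each satisfies $Wp_j\le N^{-\ell_j(\mathbf y)}$. Fix $j$ and $\mathbf n=N^{\mathbf x}$.

For the upper bound on $M_j(\mathbf n)$, put $\eta=(\log N)^{-1/2}$. If $y_l\ge x_l-\eta$ for all $l$, monotonicity and uniform continuity give $Wp_j\le N^{-\ell_j(\mathbf x)+o(1)}$. Otherwise $y_l<x_l-\eta$ for some $l$, which must lie in $J$. The product in (1) is then at most $\exp(-N^\eta/(2K))=N^{-\omega(1)}$. Hence $M_j(\mathbf n)\le N^{-\ell_j(\mathbf x)+o(1)}$.

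For the lower bound, let $\mathbf y$ maximize the coordinate sum over the compact set
$$\{\mathbf y\in[0,1]^K:\ \mathbf y\ge\mathbf x,\ y_j=x_j,\ \ell_j(\mathbf y)=\ell_j(\mathbf x)\}.$$
Put $J=\{j\}\cup\{l:y_l<1\}$. If $v_l(\mathbf y)<v_j(\mathbf y)$ for some $l\in J$, then continuity and (ii) would let us increase $y_l$ within this set. So $\min_{l\in J}v_l(\mathbf y)=v_j(\mathbf y)$.

Round $\mathbf y$ up to the grid, keeping $J$. The corresponding fact has $\sum_ln_lp_l\le1/2$ and $Wp_j=N^{-\ell_j(\mathbf x)+o(1)}$. It alone gives the matching lower bound. All error terms are uniform in $\mathbf x$. ∎

### A.6 Proof of Proposition 1

Put $E=1+n_1+\min\{n_2,n_*\}$. Monotonicity gives
$$L_1^*(n_1,n_2)\le\min\{L_1^*(n_1,0),L_1^*(0,n_2)\}\le2CE^{-\alpha}.$$
For the lower bound, choose an integer $\gamma\ge1$ with $\gamma^{1-\alpha}\ge4C/c$, and put $s=\gamma E$. Apply Lemma 1 along the path from $(n_1,0)$ to $(n_1,n_2)$, to learners approaching the optimal losses. Since $L_2^*(n_1,i)\le L_2^*(0,i)$,
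$$\frac c2s^{-\alpha}\le L_1^*(n_1+s-1,0)\le L_1^*(n_1,n_2)+\frac{CE^{1-\alpha}}s\le L_1^*(n_1,n_2)+\frac c4s^{-\alpha}.$$
Thus $L_1^*(n_1,n_2)\ge\frac c4(\gamma E)^{-\alpha}$. ∎

### A.7 Proof of Proposition 2

We use two published results.

*Heinävaara's theorem* [14]. For Hermitian matrices $\Sigma_1,\Sigma_2$ there is a positive measure $\mu$ on $\mathbb R^2$ with the following property. If $f$ is measurable and $f(t)/t$ is locally integrable, then for all real $x,y$,
$$\operatorname{tr}\,(Hf)(x\Sigma_1+y\Sigma_2)=\int f(ax+by)\,d\mu(a,b),\qquad (Hf)(z)=\int_0^1f(zt)\frac{1-t}{t}\,dt.$$

*The Richter–Tchakaloff theorem* [15, Theorem 1.24]. Given a positive measure and finitely many integrable functions, some finitely supported positive measure gives these functions the same integrals.

Take first $f(t)=\max\{-t,0\}$, with $(x,y)=(1,0)$ and $(0,1)$. Since $\Sigma_1,\Sigma_2\succeq0$, this shows that $\mu$ is carried by $[0,\infty)^2$.

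Next put $f(z)=0$ for $z<0$ and
$$f(z)=1-(1+z)^{-2}=\int_0^\infty(1-e^{-uz})\,ue^{-u}\,du\qquad(z\ge0).$$
For $z\ge0$, the function $t\mapsto f(zt)/t$ is the second derivative of $t\log(1+zt)$. Taylor's formula gives $(Hf)(z)=\log(1+z)$. Therefore
$$I(\theta;S_{\mathbf n})=\frac12\log\det(I+n_1\Sigma_1+n_2\Sigma_2)=\frac12\iint\big(1-e^{-u(an_1+bn_2)}\big)\,ue^{-u}\,du\,d\mu(a,b).$$

By the chain rule, $L_j^*(\mathbf n)=I(\theta;S_{\mathbf n+\mathbf e_j})-I(\theta;S_{\mathbf n})$. With $p_1=1-e^{-ua}$ and $p_2=1-e^{-ub}$, this is the integral of $p_j(1-p_1)^{n_1}(1-p_2)^{n_2}$ against one positive measure, the same for both $j$. The Richter–Tchakaloff theorem reduces it to finitely many facts on $\mathcal N$.

For $K=3$, every long-tail law satisfies
$$M_1(\mathbf 0)-M_1(\mathbf e_2)-M_1(\mathbf e_3)+M_1(\mathbf e_2+\mathbf e_3)=\sum_iW_ip_{i1}p_{i2}p_{i3}\ge0.$$
Take $\Sigma_j=t\,u_ju_j^\top$ for three pairwise linearly independent vectors $u_j\in\mathbb R^2$. As $t\to\infty$, each of $L_1^*(\mathbf 0)$, $L_1^*(\mathbf e_2)$ and $L_1^*(\mathbf e_3)$ equals $\frac12\log t+O(1)$, while $L_1^*(\mathbf e_2+\mathbf e_3)=O(1)$. The inequality therefore fails for large $t$. ∎

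## B Pseudo Code

**Algorithm 1: Attaining the Long-Tail Envelope**

**Input:** a learner $Q$, nonincreasing loss bounds $L_1,\dots,L_K$, a base $\rho$, a training set $S_{\mathbf n}$, and a target source $j$.

1. Compute $\mathbf a$ and $s$ by (9), and find a cheapest plan for $j$ from $\mathbf a$.
2. Let $S$ contain the first $t_{a_l}$ examples of each source $l$. Let $X_1,\dots,X_{s-1}$ be the next examples of source $j$.
3. Consider the simulation that starts from $S$, draws the examples prescribed by the plan from $Q$ while retraining after each, and finally draws $s$ independent examples from $Q_j$. Let $\Gamma$ be the marginal law of these last $s$ examples.
4. For $0\le i<s$, compute the conditional law $\Gamma_i(\cdot\mid S,X_{\le i})$ of the next example.

**Output:** the predictive distribution $\frac1s\sum_{i<s}\Gamma_i(\cdot\mid S,X_{\le i})$.
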